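# ONE-BIT NEAREST-NEIGHBOR DISTRIBUTED LEARNING WITH SHARP COMMUNICATION CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion center estimates a regression function from messages sent by sensors that hold one example each. The one-bit Nearest-Neighbor (NN) rule of Marano, Matta and Willett is universally consistent with $k$ transmissions, but $k$ times its excess risk diverges. We let the transmission times depend on the labels, and have the fusion center echo each bit. Assume square-integrable labels and no distance ties, and let $a(x)$ be the conditional mean absolute deviation of the label.

With $K$ transmissions on average, possibly several per sensor, a one-bit rule exceeds the risk of a centralized NN rule by $([\mathbb E a(X)]^2+o(1))/K$. With at most $k$ sensors sending one bit each, a second rule is universally consistent. Its excess risk is at most $(\mathbb E[a(X)^2]+o(1))/k$ under a logarithmic moment condition, if $k$ grows slowly enough. Neither constant exceeds that of *unquantized* $k$-NN regression, and for additive Gaussian noise both are $2/\pi$ times it. Both are locally optimal among all protocols, even with real-valued messages, clocks and unlimited feedback.

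*Index Terms*— Distributed learning, Nonparametric regression, Ordered transmissions, One-bit quantization, Minimax lower bounds.

## 1. DISTRIBUTED LEARNING MODEL

Let $(X_i,Y_i)$, $0\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with unknown law $P$. Throughout, $\mathbb E Y^2<\infty$ and there are no ties, meaning that $\|X-x\|$ has a continuous distribution for every $x$. Put $r^*(x)=\mathbb E[Y|X=x]$ and $\mathrm{MMSE}=\mathbb E[(Y-r^*(X))^2]$. An estimator $r_n$ built from the examples $1,\dots,n$ predicts $Y_0$ with mean square error $\mathrm{MMSE}+R$, where

$$R=\mathbb E\{[r_n(X_0)-r^*(X_0)]^2\}$$

is its *excess risk*.

**DEFINITION.** *A sequence of estimators is weakly universally consistent if $R\to0$ for every $P$ as above.*

The network is that of [1]. Sensor $i$ holds $(X_i,Y_i)$ and hears only the Fusion Center (FC), which announces $X_0$. Broadcasts from the FC are free, while transmissions to it are counted. Links are error-free, and a stop message takes effect at once. We consider both a *fixed budget* $k$ on the number of transmissions and its *average* $K$ over the data, the query and the randomization.

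Our results involve the quantities

$$a(x)=\mathbb E\big[\,|Y-r^*(x)|\ \big|\ X=x\big],\qquad A_1=[\mathbb E a(X)]^2,\qquad A_2=\mathbb E[a(X)^2].$$

By Jensen's inequality $A_1\le A_2\le\mathrm{MMSE}$. The last inequality is strict unless $|Y-r^*(X)|$ is a function of $X$.

We write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ and $y_\pm=\max(\pm y,0)$. The letter $C$ denotes constants depending at most on $d$.

## 2. RELATED WORK AND MAIN CONTRIBUTIONS

Predd, Kulkarni and Poor [3] obtained universally consistent distributed regression from a kernel rule with abstention. Marano, Matta and Willett [1] treated NN rules by combining randomized quantizers [4] with ordered transmissions [5]; see also their sequel [6]. In their rule, the $k_n$ sensors nearest to $X_0$ quantize their labels over $[-V_n,V_n]$, and the FC averages the results. Their theorem gives weak universal consistency if $k_n,V_n\to\infty$, $k_n/n\to0$ and $V_n^2/k_n\to0$. With one bit, however, $k_nR\to\infty$ for every distribution (Sect. 3).

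Better quantizers are known for the underlying task of estimating a mean from one bit per sample. For Gaussian samples of variance $\sigma^2$, the best adaptive asymptotic variance is $(\pi/2)\sigma^2$ [7], and the best unbiased code has variance about $2.61\sigma^2$ [8]. Under a variance bound alone, Lau and Scarlett [9] show that a logarithmic loss is unavoidable; non-adaptive versions appear in [10, 11]. In these works the senders are chosen without regard to their labels. We remove that restriction and obtain the following.

i) *Average budget.* For every $P$, a one-bit rule has risk exceeding that of a centralized NN rule by $(A_1+o(1))/K$. A sensor may transmit more than once (Theorem 1).

ii) *Fixed budget.* For every $k_n\to\infty$ with $k_n/n\to0$, a rule in which at most $k_n$ sensors send one bit each is weakly universally consistent. Under explicit further conditions on the tails and the tuning, $\limsup k_nR\le A_2$ (Theorem 2).

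iii) *Converse.* Around every $P$ there are finite-dimensional families, independent of $n$, on which no protocol improves these constants by more than an arbitrarily small fraction (Theorem 3). For a Lipschitz class in dimension $d\ge2$, this gives the exact minimax constant when $k\to\infty$ and $k=o(n^{2/(d+2)})$.

Our rules need a stop message after every delivery, where [1] needs only one. The sharp constants describe the whole excess risk when the centralized error is negligible against the communication term.

As an illustration, take the example of [1], a triangular wave in additive Gaussian noise, and let $k$ grow slowly with $n$.

| Rule with $k$ transmissions | Asymptotic behavior of $kR$ |
|---|---|
| One-bit rule of [1] | diverges |
| Unquantized $k$-NN rule | at least $\mathrm{MMSE}$ |
| One-bit rule of Sect. 5 | at most $(2/\pi)\,\mathrm{MMSE}$ |

Several ingredients are borrowed. Sampling in proportion to the absolute residual, with the squared mean absolute deviation as variance, is classical in importance sampling [12]. It also underlies optimal subsampling with a pilot estimate [13, 14]. There the sampled values are observed, whereas our FC sees only bits. Exponential races appear in [15, 16], and our counter adapts Morris's geometric counter [17]. The converse uses the van Trees argument [18] and the product structure of communication protocols, as does [19] for bit budgets. Here messages are unrestricted, and the information carried by silence must be bounded.

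## 3. LABEL-DEPENDENT NEAREST-NEIGHBOR ACCESS

**The pool.** A large neighborhood can be selected with three transmissions. Fix $m\in[1,n]$. Each sensor starts a timer given by a bounded, strictly increasing function of $\|X_i-X_0\|$, and independently volunteers with probability $1/m$. A volunteer sends a dummy bit when its timer expires. The FC broadcasts a stop at the third delivery, or at the end of the slot. The *pool* consists of all sensors whose timers have expired, and each sensor knows whether it belongs to it.

The pool is the set of the $M=\min(n,N)$ nearest neighbors of $X_0$. Here $N$ is the time of the third success in Bernoulli$(1/m)$ trials, and is independent of the data. Since $\mathbb EN=3m$ and $\mathbb E[1/((N-1)(N-2))]=1/(2m^2)$,

$$\mathbb EM\le3m,\qquad \mathbb EM^{-2}\le2/m^2,\qquad \mathbb EM^{-1}\le2/m. \tag{1}$$

Let $\langle f\rangle$ be the average of $f(X_i,Y_i)$ over the pool. The centralized benchmark is the NN estimate $\langle Y\rangle$, whose excess risk we call $R^{NN}$. Put $\alpha_n=\langle|Y-\langle Y\rangle|\rangle$.

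We use two classical facts about a deterministic pool size $j$ [2, Lemma 6.3 and Thm. 6.1]. First, there is $\gamma$, depending only on $d$, such that

$$\mathbb E\langle f\rangle\le\gamma\,\mathbb Ef(X,Y)\qquad\text{for } f\ge0. \tag{2}$$

By independence, (2) also holds conditionally on $M$. Second, if $j\to\infty$ and $j/n\to0$, then for square-integrable $f$,

$$\langle f\rangle\to\mathbb E[f(X_0,Y_0)|X_0]\quad\text{in }L_2. \tag{3}$$

These facts justify the first two rows of the table. The one-bit quantizer of [1] has conditional variance at least $V_n^2-Y_i^2$, so $k_nR\ge V_n^2-\gamma\mathbb EY^2\to\infty$. For the unquantized rule, $k_nR\ge\mathbb E\langle\mathrm{VAR}(Y|X)\rangle$, which tends to MMSE by (2), (3) and truncation.

**LEMMA 1.** *If $m\to\infty$ and $m/n\to0$, then $R^{NN}\to0$ and $\|\alpha_n-a(X_0)\|_2\to0$.*

*Proof.* The mean square error in (3) is bounded uniformly in $j$, by (2). Its maximum over $\sqrt m\le j\le\sqrt{mn}$ vanishes, as one sees by applying (3) along the maximizers. By (1), $M$ lies in this range with probability tending to one. Hence (3) holds for the random pool, and $R^{NN}\to0$.

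For bounded $g$, expanding the square and using (3) gives $\mathbb E\langle[g(X)-g(X_0)]^2\rangle\to0$. By (2) and $L_2$ approximation, this extends to $g=r^*$. Now

$$\big|\alpha_n-\langle|Y-r^*(X)|\rangle\big|\le\langle|r^*(X)-r^*(X_0)|\rangle+|\langle Y\rangle-r^*(X_0)|. \tag{4}$$

The right side vanishes in $L_2$, and $\langle|Y-r^*(X)|\rangle\to a(X_0)$ by (3). •

**Races.** A *race* $(f_1,f_0)$ is specified by two nonnegative functions. Each eligible pool sensor, with label $y$, draws an exponential time of rate $f_1(y)+f_0(y)$. The first to expire sends 1 with probability $f_1(y)/(f_1(y)+f_0(y))$, and 0 otherwise. The FC then stops the race. Summing over the eligible sensors,

$$\mathbb P\{\text{the bit is }1\}=\frac{\sum_if_1(y_i)}{\sum_i[f_1(y_i)+f_0(y_i)]}. \tag{5}$$

A common increasing map compresses the times into a finite slot. If the slot stays empty, the FC tosses a fair coin. Every race below is determined by the earlier bits, so it suffices for the stop message to echo the bit. The estimates use neither arrival times nor identities.

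**The counter.** Fix a function $f\ge0$, an integer $\ell\ge2$ and a cap $U\in(0,\infty]$. Starting from $s=1$, repeat the race $(f,s)$, and multiply $s$ by $1+1/\ell$ after each 1. Stop at the $\ell$-th 0, or as soon as $s-1\ge U$. Output $\hat F=\min(s-1,U)$. Since $\log(1+1/\ell)\ge1/(\ell+1)$, the number of races is at most

$$\ell+\lceil(\ell+1)\log(1+U)\rceil. \tag{6}$$

**LEMMA 2.** *Fix the labels, a finite $F\in[0,U]$ and $\Delta\ge0$. Suppose that in every race some sensor is eligible, and that the average of $f$ over the eligible sensors is within $\Delta$ of $F$. Then*

$$\|\hat F-F\|_2\le\Delta+\sqrt{2(F+\Delta)(1+F+\Delta)/\ell}.$$

*If $\Delta=0$ and $U=\infty$, then $\mathbb E\hat F=F$, and the expected number of races is at most $\ell+(\ell+1)\log(1+F)$.*

*Proof.* Put $\bar F=F+\Delta$. Let $F_t$, $B_t$ and $s_t$ be the eligible average, the bit and the updated state in race $t$. By (5), $B_t=1$ with conditional probability $F_t/(F_t+s_{t-1})$. A zero has conditional probability at least $1/(1+\bar F)$, so the stopping time $T$ is almost surely finite. Moreover,

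$$G_t=\frac1\ell\sum_{j\le t\wedge T}[s_{j-1}B_j-F_j(1-B_j)]=s_{t\wedge T}-1-\frac1\ell\sum_{j\le t\wedge T}F_j(1-B_j)$$

is a zero-mean martingale, and each $G_t$ is bounded.

At most $\ell$ zeros occur, so $0<s_{t\wedge T}\le1+\bar F+G_t$. Also $s_j^2-s_{j-1}^2\ge2s_{j-1}^2B_j/\ell$. Summing the squared increments, $v=\mathbb EG_t^2$ satisfies

$$v\le\frac{\mathbb Es_{t\wedge T}^2-1}{2\ell}+\frac{\bar F^2}{\ell}\le\frac{2\bar F+3\bar F^2+v}{2\ell}.$$

Thus $v\le(2\bar F+3\bar F^2)/(2\ell-1)\le2\bar F(1+\bar F)/\ell$. The martingale converges in $L_2$, so $G_T$ has mean zero and obeys the same bound.

If the counter stops at the $\ell$-th zero, then $|\hat F-F-G_T|\le\Delta$. If it stops at the cap, then $0\le\hat F-F\le s_T-1-F\le G_T+\Delta$. This proves the error bound and the unbiasedness. Without a cap, the number of ones is at most $(\ell+1)\log(1+\hat F)$, and Jensen's inequality gives the last claim. •

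## 4. ONE-BIT LEARNING WITH AN AVERAGE BUDGET

In this section all pool sensors are always eligible, and the counters have no cap. Fix $\kappa\ge2$ and put $\ell=\lceil\kappa^{3/4}\rceil$. The rule is as follows.

1) Select the pool.
2) Run counters for $y_+$ and $y_-$, and let $c$ be the first output minus the second.
3) Run a counter for $|y-c|$, with output $\hat D$.
4) Run $h=\lceil\kappa\hat D\rceil$ races $((y-c)_+,(y-c)_-)$, recording a 1 as $Z_t=1$ and a 0 as $Z_t=-1$.

The estimate is

$$r_n(X_0)=c+\frac{\hat D}{h}\sum_{t=1}^hZ_t, \tag{7}$$

with $r_n(X_0)=c$ if $h=0$. In step 4, the size of a residual decides how often its sensor wins, so only its sign has to be sent.

**THEOREM 1** *(Average budget). For every $P$, $n$, $m$ and $\kappa$,*

$$|K-\kappa\,\mathbb E\alpha_n|\le C(1+\mathbb EY^2)\kappa^{3/4},\qquad \Big|R-R^{NN}-\frac{\mathbb E\alpha_n}{\kappa}\Big|\le C(1+\mathbb EY^2)\kappa^{-9/8}.$$

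*If $\kappa,m\to\infty$ and $m/n\to0$, the rule is weakly universally consistent, and for every $P$,*

$$K\,(R-R^{NN})\longrightarrow A_1.$$

*Proof.* Condition on the data and on step 1. In terms of the pool labels $y$, put

$$\bar y=\langle y\rangle,\quad\alpha=\langle|y-\bar y|\rangle,\quad w=1+\langle|y|\rangle,\quad b=|c-\bar y|,\quad D=\langle|y-c|\rangle.$$

Let $\rho=(\bar y-c)/D$, with $0/0=0$. Then

$$\alpha\le2w,\qquad|D-\alpha|\le b,\qquad|\rho|\le1,\qquad|\rho|D=b. \tag{8}$$

The two counters of step 2 are independent and unbiased, so Lemma 2 gives $\mathbb Eb^2\le2w^2/\ell$.

Given $c$, the output $\hat D$ has mean $D$. Given $c$ and $\hat D$, the $Z_t$ are independent with mean $\rho$, by (5). Hence, given $c$, the estimate has mean $c+D\rho=\bar y$ and variance

$$(1-\rho^2)\,\mathbb E[\hat D^2/h\mid c]+\rho^2\,\mathrm{VAR}(\hat D\mid c). \tag{9}$$

We have $\hat D/\kappa-\kappa^{-2}\le\hat D^2/h\le\hat D/\kappa$, and $|(1-\rho^2)D-\alpha|\le2b$ by (8). So the first term of (9) is within $2b/\kappa+\kappa^{-2}$ of $\alpha/\kappa$. By Lemma 2 and (8), the second is at most

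$$2\rho^2D(1+D)/\ell\le2(b+b^2)/\ell.$$

Averaging over $c$ gives

$$\big|\mathbb E[(r_n(X_0)-\bar y)^2]-\alpha/\kappa\big|\le Cw^2\kappa^{-9/8}.$$

Steps 1–3 cost at most $C\ell w$ transmissions on average, by Lemma 2. If $h>0$ then $D>0$, so step 4 costs exactly $h$. Furthermore, $|\mathbb Eh-\kappa\alpha|\le1+\kappa\mathbb Eb\le Cw\kappa^{5/8}$.

Now remove the conditioning. Unbiasedness gives $R=R^{NN}+\mathbb E[(r_n(X_0)-\bar y)^2]$, and (2) gives $\mathbb Ew^2\le C(1+\mathbb EY^2)$. Both inequalities follow, and Lemma 1 gives the limits. •

## 5. UNIVERSALLY CONSISTENT RULES WITH A FIXED BUDGET

Fix a budget $k$ and a range $V\ge1$, and put

$$\ell=\lceil k^{3/4}\rceil,\qquad h=k-3-3\big(\ell+\lceil(\ell+1)\log(1+2V)\rceil\big).$$

Run steps 1–4 with these values and with the labels clipped to $[-V,V]$. Use the cap $V$ in step 2 and $2V$ in step 3, and clip the estimate (7) to $[-V,V]$. By (6), at most $k$ bits are sent.

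There are two modes. In *single-shot mode*, a sensor that has transmitted is never eligible again, so the uplink resources are those of [1]. In *repeat mode*, all pool sensors stay eligible. The effect of clipping is measured by

$$\tau(V)=\big\|\,\mathbb E[(|Y|-V)_+\mid X]\,\big\|_2,$$

which vanishes as $V\to\infty$.

**THEOREM 2** *(Fixed budget). If $h\ge k/2$, then for every $P$,*

$$\sqrt R\le\sqrt{R^{NN}}+\frac{\|\alpha_n\|_2}{\sqrt h}+C\Big\{(1+\|Y\|_2)(k^{-9/16}+m^{-1/2})+\tau(V)+\frac{kV}{m}\Big\}. \tag{10}$$

*Consequently:*

*(a) The rule is weakly universally consistent if $k,m,V\to\infty$, $m/n\to0$, $(\log V)^4/k\to0$ and $kV/m\to0$.*

*(b) If also $R^{NN}+m^{-1}+\tau(V)^2+(kV/m)^2=o(1/k)$, then $\limsup kR\le A_2$.*

*In repeat mode, the term $kV/m$ may be deleted everywhere.*

For any $k\to\infty$ with $k/n\to0$, part (a) applies with $m=\sqrt{kn}$ and $V=\min\{k,(n/k)^{1/4}\}$. Part (b) applies whenever

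$$\mathbb E[Y^2\log^5(1+|Y|)]<\infty \tag{11}$$

and $k$ diverges slowly enough, depending on $P$. Indeed, take $m=\sqrt n$ and $V=\exp(k^{1/5})$, so that $\tau(V)^2\le\mathbb E[Y^2;|Y|>V]=o(1/k)$.

*Proof.* The hypothesis gives $2\le\ell\le h$. Condition on the data and on step 1, and use the notation of (8) for the clipped labels. Put $\Delta=2kV/M$ in single-shot mode and $\Delta=0$ in repeat mode. We first show that

$$\|r_n(X_0)-\bar y\|_2\le\alpha/\sqrt h+C(w\ell^{-3/4}+\Delta). \tag{12}$$

In single-shot mode this is immediate if $M\le k$, since the error is at most $2V\le\Delta$. Otherwise some sensor is always eligible. Deleting at most $k$ out of $M$ numbers in an interval of length $2V$ moves their mean by at most $2kV/M$. So, in both modes, the eligible averages of $y$, $y_\pm$ and $|y-c|$ stay within $\Delta$ of the pool averages.

With $\beta=\Delta+1/\ell$, Lemma 2 gives, for each counter,

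$$\|\hat F-F\|_2\le\sqrt{2/\ell}\,(\sqrt F+F)+3\beta. \tag{13}$$

In particular,

$$\|b\|_2\le C(w/\sqrt\ell+\Delta). \tag{14}$$

Condition also on step 2, and write $\|\cdot\|'$ for the conditional $L_2$ norm. Let $\rho_t$ be the mean of $Z_t$ given the past. The final clipping can only reduce the error, and before it the error equals

$$\frac{\hat D}{h}\sum_t(Z_t-\rho_t)+\frac{\hat D}{h}\sum_t(\rho_t-\rho)+(\hat D-D)\rho.$$

*First term.* The sum is a martingale whose increments have conditional variance at most one. By (8), (13) and $h\ge\ell$, the term has norm at most

$$\frac{\|\hat D\|'}{\sqrt h}\le\frac{\alpha}{\sqrt h}+C\Big(\frac b{\sqrt\ell}+\frac w\ell+\beta\Big).$$

*Second term.* Let $\bar y_t$ and $D_t$ be the eligible averages of $y$ and $|y-c|$. By (5), $D_t\rho_t=\bar y_t-c$, which also holds for an empty slot. Hence

$$D|\rho_t-\rho|\le|D-D_t|+|\bar y_t-\bar y|\le2\Delta.$$

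Together with $|\rho_t-\rho|\le2$, this gives $|\rho_t-\rho|\le4\beta/(D+\beta)$. By (13), $\|\hat D\|'\le3D+4\beta$. The term therefore has norm at most $16\beta$.

*Third term.* By (8) and (13), its norm is at most $\sqrt{2/\ell}\,(\sqrt b+b)+3\beta$.

The three bounds add up to at most

$$\alpha/\sqrt h+C\{(\sqrt b+b)/\sqrt\ell+w/\ell+\Delta\}.$$

Take the $L_2$ norm over step 2. Using (14), $\|\sqrt b\|_2\le\|b\|_2^{1/2}$ and $\sqrt{\Delta/\ell}\le\beta$, we obtain (12).

Finally, remove the conditioning and let $\Gamma=\langle(|Y|-V)_+\rangle$. Then $|\bar y-\langle Y\rangle|\le\Gamma$ and $\alpha\le\alpha_n+2\Gamma$. The labels are independent given $M$ and $X_0,\dots,X_n$, so (1) and (2) yield

$$\mathbb E\Gamma^2\le\gamma\tau(V)^2+2\gamma\mathbb EY^2/m.$$

They also yield $\|w\|_2\le C(1+\|Y\|_2)$ and $\|\Delta\|_2\le CkV/m$. The triangle inequality now proves (10). Under the conditions of (a) we have $h/k\to1$, so (a) and (b) follow from Lemma 1. •

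## 6. OPTIMALITY AMONG ALL PROTOCOLS

We now allow general protocols. Let $\omega$ collect all public and private randomization, independent of the data. A *history* lists the times, senders and contents of the transmissions so far. From the history, $X_0$, $\omega$ and its own example, each sensor computes an arbitrary message and the time, possibly infinite, at which it would send it if nobody else spoke. The earliest transmission, with ties broken by index, is appended to the history.

The run ends when all times are infinite, which we assume happens almost surely. The estimate is any measurable function of the final history, $X_0$ and $\omega$. Broadcasts are functions of the same information and of elapsed time, so this model includes feedback, polling and signaling by silence.

**LEMMA 3.** *Fix $X_0$ and $\omega$, and write $\zeta_i=(X_i,Y_i)$. Let $S$ be the set of sensors that transmit, and let $\mathcal F$ be generated by $S$ and $(\zeta_i)_{i\in S}$. Then the history is $\mathcal F$-measurable. If $\mathbb Eu(\zeta_1)=0$, $|u|\le u_\infty$ and $\mathbb E|u(\zeta_1)|\le u_1$, then*

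$$\mathbb E\Big\{\Big(\mathbb E\Big[\sum_{i=1}^nu(\zeta_i)\,\Big|\,\mathcal F\Big]\Big)^2\Big\}\le(u_\infty^2+2u_\infty u_1)\,\mathbb E|S|.$$

*Proof.* Deleting sensors that never transmit does not change a run. Thus $S=A$ exactly when two conditions hold:

- in the run among the sensors of $A$ alone, all of them transmit;
- each $i\notin A$, facing that run, would remain silent throughout.

The first condition involves only $\zeta_A=(\zeta_j)_{j\in A}$. The condition on $i$ involves only $(\zeta_A,\zeta_i)$. Hence the history is $\mathcal F$-measurable, and the examples are conditionally independent given $\mathcal F$. The variables $g_i=\mathbb E[u(\zeta_i)|\mathcal F]$ are therefore orthogonal, since $\mathbb E[g_ig_j]=\mathbb E[u(\zeta_i)u(\zeta_j)]=0$ for $i\ne j$.

Conditioning further on all examples other than $\zeta_i$ can only increase the second moment of $g_i$. Given those examples, sensor $i$ is silent exactly when $\zeta_i$ lies in some set $B$, and $(S,\zeta_S)$ is constant on that set. With $q=P(B^c)$, the resulting conditional second moment is

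$$\int_{B^c}u^2\,dP+\frac{z^2}{1-q},\qquad z=\int_Bu\,dP=-\int_{B^c}u\,dP,$$

where the second term is absent if $q=1$. We have $|z|\le u_1$ and $|z|\le u_\infty\min(q,1-q)\le2u_\infty q(1-q)$. The displayed moment is thus at most $(u_\infty^2+2u_\infty u_1)q$. Since $q$ averages to $\mathbb P\{i\in S\}$, summing over $i$ completes the proof. •

Fix $P$ and $\delta,\varepsilon\in(0,1]$. Let $\varphi_1,\dots,\varphi_J:\mathbb R^d\to[0,1]$ be measurable and nonzero on disjoint sets, each of probability at most $\varepsilon$. Put $\varphi=\sum_j\varphi_j$. Let $\xi(x,y)=1$ if $y>r^*(x)$, and $\xi(x,y)=-1$ otherwise. Define

$$\frac{dP_\theta}{dP}(x,y)\propto\exp\Big\{\xi(x,y)\sum_j\theta_j\varphi_j(x)\Big\},\qquad\theta\in[-\delta,\delta]^J.$$

These densities lie in $[e^{-2\delta},e^{2\delta}]$. Draw the $\theta_j$ independently with density $\lambda(t)=\delta^{-1}\cos^2(\pi t/(2\delta))$, whose Fisher information is $I=\pi^2/\delta^2$. Let $\bar R$ and $\bar K$ be the excess risk and the average cost under $P_\theta$, both averaged over $\theta$.

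**THEOREM 3** *(Converse). Put $\Lambda=(1+3\varepsilon e^{2\delta})^2$. For every $n$ and every protocol,*

$$\bar R\ge e^{-8\delta}\,\frac{(\mathbb E[a(X)\varphi(X)])^2}{\Lambda\bar K+I}.$$

*If the protocol never uses more than $k$ transmissions, then also*

$$\bar R\ge e^{-8\delta}\,\frac{\mathbb E[a(X)^2\varphi(X)^2]}{\Lambda k+I}.$$

*The numerators are computed under $P$.*

*Proof.* Fix a query $x$ with $\varphi_j(x)>0$. Put $t=\theta_j\varphi_j(x)$ and $\nu=\mathbb E[\xi|X=x]$. Since $e^{t\xi}=\cosh t+\xi\sinh t$, the regression function of $P_\theta$ satisfies

$$r_\theta(x)=r^*(x)+\frac{a(x)\sinh t}{\cosh t+\nu\sinh t}. \tag{15}$$

Consequently,

$$\frac{\partial r_\theta(x)}{\partial\theta_j}=\frac{a(x)\varphi(x)}{(\cosh t+\nu\sinh t)^2}\ge e^{-2\delta}a(x)\varphi(x).$$

The score of one example for $\theta_j$ is $u=\xi\varphi_j-\mathbb E_\theta[\xi\varphi_j]$. With $\varepsilon'=\varepsilon e^{2\delta}$, it satisfies $|u|\le1+\varepsilon'$ and $\mathbb E_\theta|u|\le2\varepsilon'$. Under $P_\theta$, the factor in Lemma 3 is therefore at most $(1+\varepsilon')(1+5\varepsilon')\le\Lambda$.

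We may project $r_n(x)$ onto the bounded interval of values of $r_\theta(x)$, since this reduces the error. Integrate by parts in $\theta_j$, using $\lambda(\pm\delta)=0$. With expectations now including $\theta$,

$$\mathbb E\Big\{[r_n(x)-r_\theta(x)]\Big[\frac{\lambda'(\theta_j)}{\lambda(\theta_j)}+\sum_iu(\zeta_i)\Big]\Big\}=\mathbb E\,\frac{\partial r_\theta(x)}{\partial\theta_j}.$$

The sum may be replaced by its conditional mean given $(\theta,\omega,\mathcal F)$. That conditional mean is centered given $\theta$, so it is orthogonal to $\lambda'(\theta_j)/\lambda(\theta_j)$.

Let $R(x)$ and $K(x)$ be the mean square error and the mean cost at query $x$, averaged over $\theta$. The Cauchy–Schwarz inequality and Lemma 3 give

$$R(x)\ge\frac{e^{-4\delta}a(x)^2\varphi(x)^2}{\Lambda K(x)+I}.$$

This is trivially true where $\varphi(x)=0$. With $X$ drawn under $P$, the bounds on $dP_\theta/dP$ give $\bar R\ge e^{-2\delta}\mathbb ER(X)$ and $\mathbb EK(X)\le e^{2\delta}\bar K$. The first claim follows from $\mathbb E[f^2/g]\ge(\mathbb Ef)^2/\mathbb Eg$, and the second from $K(x)\le k$. •

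The law of $X$ has no atoms, so the $\varphi_j$ can be the indicators of a partition. For any $\eta>0$, small $\delta$ and $\varepsilon$ then give, in the two cases and for all $n$,

$$\bar R\ge(1-\eta)\frac{A_1}{\bar K+I},\qquad\bar R\ge(1-\eta)\frac{A_2}{k+I}.$$

Our rules match these bounds on the same family. By (15) and the density bounds, the constants of $P_\theta$ are at most $1+O(\delta)$ times those of $P$. In Theorems 1 and 2, take $m=\sqrt n$ and let $n\to\infty$, using dominated convergence in $\theta$. Then let $\kappa$ or $k$ diverge, with $V=\exp(k^{1/5})$. The upper limit of $\bar K\bar R$ is at most $(1+O(\delta))A_1$. Under (11), that of $k\bar R$ is at most $(1+O(\delta))A_2$. This is the sense in which both constants are locally optimal.

We close with a global statement. Fix $d\ge2$, $L>0$ and $0<a_0\le\sigma$. Let $\mathcal P$ consist of the laws without ties for which $X\in[0,1]^d$, $r^*$ is $L$-Lipschitz, $|r^*|\le L$, $\mathrm{VAR}(Y|X)\le\sigma^2$ and $a(X)\le a_0$. Let $R^*(n,k)$ be the infimum of $\sup_{\mathcal P}R$ over all protocols with at most $k$ transmissions of arbitrary content.

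**COROLLARY** *(Exact minimax constant). If $k\to\infty$ and $k=o(n^{2/(d+2)})$, then*

$$k\,R^*(n,k)\longrightarrow a_0^2.$$

*The one-bit rule of Sect. 5 attains this limit in repeat mode, and also in single-shot mode if $k=o(n^{2/(d+4)})$. For all $n$ and all sufficiently large $k$, repeat mode achieves $\sup_{\mathcal P}R=O(n^{-2/(d+2)}+1/k)$.*

In particular, order $n^{2/(d+2)}$ bits give the classical centralized rate, with no logarithmic loss from unbounded labels.

*Proof.* For $X\in[0,1]^d$ and $d\ge2$, the mean squared distance from $X_0$ to its $j$-th neighbor is at most $C(j/n)^{2/d}$ [20, Thm. 2.4]. By (1) and Jensen's inequality, $\mathbb E\langle\|X-X_0\|^2\rangle\le C(m/n)^{2/d}$. Conditional independence of the labels then gives

$$R^{NN}\le2\sigma^2/m+CL^2(m/n)^{2/d},\qquad\mathbb E\big[\langle|Y-r^*(X)|\rangle^2\big]\le a_0^2+2\sigma^2/m.$$

By (4), $\|\alpha_n\|_2\le a_0+O(m^{-1/2}+(m/n)^{1/d})$ uniformly over $\mathcal P$. Also $\tau(V)\le(\sigma^2+L^2)/V$.

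Insert these bounds in (10). In repeat mode, take $m=n^{2/(d+2)}$ and $V=k$. In single-shot mode, take $m=g^2k^2$ and $V=g\sqrt k$, with $g\to\infty$ slowly enough. All the upper bounds follow.

For the lower bound, let $X$ be uniform on the cube, and let $Y=\pm a_0$ with a fair sign independent of $X$. Choose Lipschitz $\varphi_j$ supported on small disjoint cubes, with $\mathbb E[\varphi(X)^2]$ close to one. By (15), $r_\theta=a_0\tanh(\sum_j\theta_j\varphi_j)$. Since $|Y|=a_0$, every $P_\theta$ belongs to $\mathcal P$ when $\delta$ is small. Apply the second bound of Theorem 3 and let $k\to\infty$. Letting $\delta\to0$, and then $\varepsilon\to0$ and $\mathbb E[\varphi(X)^2]\to1$, gives $\liminf kR^*(n,k)\ge a_0^2$. •

## 7. CONCLUSIONS

When channel access may depend on the labels, and communication is the dominant source of error, one bit per transmission is to first order as good as a real number. The locally optimal constant is $[\mathbb Ea(X)]^2$ for an average budget and, under (11), $\mathbb E[a(X)^2]$ for a fixed one. Both are reached by rules that retain weak universal consistency.

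The rules rely on error-free links and on feedback after each delivery. Two questions are left open for the Lipschitz class: the exact constant when $k$ is of order $n^{2/(d+2)}$, and whether a single bit per sensor attains $a_0^2$ throughout the range $k=o(n^{2/(d+2)})$.

## 8. REFERENCES

[1] S. Marano, V. Matta, and P. Willett, "Nearest-neighbor distributed learning under communication constraints," in *Proc. IEEE ICASSP*, 2013.

[2] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[3] J. B. Predd, S. R. Kulkarni, and H. V. Poor, "Consistency in models for distributed learning under communication constraints," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.

[4] Z.-Q. Luo, "Universal decentralized estimation in a bandwidth constrained sensor network," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, 2005.

[5] R. S. Blum and B. M. Sadler, "Energy efficient signal detection in sensor networks using ordered transmissions," *IEEE Trans. Signal Process.*, vol. 56, no. 7, 2008.

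[6] S. Marano, V. Matta, and P. Willett, "Nearest-neighbor distributed learning by ordered transmissions," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[7] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[8] T. Jiang, M. Gao, and S. Cai, "Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation," arXiv:2609.27860, 2026.

[9] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796, 2026.

[10] Y. Miao, "Universal refinement without interaction: Order-optimal 1-bit mean estimation," arXiv:2607.24358, 2026.

[11] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564, 2026.

[12] T. C. Hesterberg, *Advances in Importance Sampling*, Ph.D. thesis, Stanford University, 1988.

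[13] D. Ting and E. Brochu, "Optimal sub-sampling with influence functions," arXiv:1709.01716, 2017.

[14] H. Wang, R. Zhu, and P. Ma, "Optimal subsampling for large sample logistic regression," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[15] D. Mosk-Aoyama and D. Shah, "Fast distributed algorithms for computing separable functions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[16] S. Dughmi, J. D. Hartline, R. Kleinberg, and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," in *Proc. ACM STOC*, 2017.

[17] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, 1978.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[19] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

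[20] G. Biau and L. Devroye, *Lectures on the Nearest Neighbor Method*. Springer, 2015.
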